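\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SPR}{\mathcal{SPR}}
\newcommand{\CPR}{\mathcal{CPR}}
\newcommand{\SG}{\mathcal{E}^k_{\mathrm{SG}}(\sigma^2)}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\title{Environment Regret in Multi-Armed Sampling:\\
Full-Information Rates from Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

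\begin{abstract}
In multi-armed sampling, an agent with noisy bandit feedback on $k$ arms must
draw its actions from the softmax of the mean rewards. It can be judged on a
single run, or by its \emph{environment regret}, which first averages the
policy over its random seed while the rewards are held fixed. We ask how much
smaller environment regret can be, and show that \emph{the averaging removes
the entire cost of bandit feedback}. More generally, if $m$ independent runs
are averaged, the minimax KL regret in round $t$ is
$\Theta(\sigma^2(1+k/m)/t)$ under $\sigma$-subgaussian noise. One anytime
algorithm attains this rate for all $m$ at once, with a universal constant,
after a warm-up whose length is optimal up to logarithms in $k$. We also find
the exact optimal coefficient of $\log T$ in the cumulative KL regret, for
every $m$. The greedy algorithm attains this coefficient, although in a given
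round it can be worse than minimax by a factor of $k$. A confidence bonus
creates regret that no amount of averaging removes.
\end{abstract}

\section{INTRODUCTION}

Sampling from a distribution proportional to $\exp(r)$, when $r$ is available
only through noisy evaluations, is a basic task in Monte Carlo methods and in
entropy-regularized reinforcement learning. \citet{pedramfar2025} isolated its
finite version, the multi-armed sampling problem, and showed that a greedy
algorithm is nearly optimal in its dependence on the horizon.

Their framework offers two ways to evaluate a randomized policy. Policy-level
regret compares the target with the distribution that one run is currently
using. Environment regret fixes a table of realized rewards, with a row for
each round and a column for each arm, and compares the target with the law of
the action over the seed of the policy. The second notion is the analogue of
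the chain distribution in Markov chain Monte Carlo. It describes what we obtain
by pooling the samples of many independent runs on the same data.

Environment regret is at most policy-level regret by convexity, and its known
upper bounds come from this inequality. They leave its dependence on the number
of arms open. For KL regret in round $T$ with unit noise, \citet{pedramfar2025}
prove a lower bound of order $1/(kT)$ and an upper bound
$\tilde O(1/(\alpha^2T))$, where $\alpha\le 1/k$ is the smallest target
probability. For bounded rewards, \citet{ji2026} have since shown that the
cumulative policy-level regret lies between $\Omega(k\log T)$ and
$\tilde O(k\log^2T)$. An argument that passes through policy-level regret must
therefore pay a factor of $k$.

Is this factor present in environment regret? Every run sees only one entry per
row, and different runs never communicate. Their average depends on the whole
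table, but it also retains any bias that the runs share. We show that the
factor is absent: a suitable bandit policy, averaged over its seed, does as
well as an agent that observes the rewards of all arms in every round.
Appendix~\ref{apx:related} discusses related work and the ideas that we borrow.

\subsection{Outline and Contributions}

\begin{enumerate}
\item We interpolate between policy-level regret ($m=1$) and environment regret
($m=\infty$) by averaging $m$ independent runs (Section~\ref{sec:regret}).
\item For every $m$, we prove a finite-time lower bound
(Theorem~\ref{thm:lower}) and a cumulative lower bound with the exact leading
constant (Theorem~\ref{thm:sharp}).
\item We compute the cumulative KL regret of the greedy algorithm up to an
additive $O(k)$, uniformly over all targets (Theorem~\ref{thm:greedy}). Its
leading constant is optimal for every $m$, and equals the full-information
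constant when $m=\infty$. The same formula gives the cost of a confidence
bonus.
\item We show that in a given round the greedy algorithm may gain only a
constant factor from averaging (Proposition~\ref{prop:greedy}). We then give an
algorithm that is minimax optimal in every round after its warm-up, for every
$m$, in total variation and both KL divergences (Theorem~\ref{thm:main}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Optimal regret. The first two rows are minimax rates, up to universal
constants, for $t\ge C(1+\sigma^2)k\log k$. The last row is the exact
coefficient for a target $p$ and Gaussian noise.}
\medskip
\begin{tabular}{lccc}
\toprule
 & One run & $m$ runs & Environment regret\\
\midrule
Simple, TV & $\sigma\sqrt{k/t}$ & $\sigma\sqrt{(1+k/m)/t}$ & $\sigma/\sqrt t$\\[3pt]
Simple, KL & $\sigma^2k/t$ & $\sigma^2(1+k/m)/t$ & $\sigma^2/t$\\[3pt]
Cumulative KL${}/\log T$ & $\frac{\sigma^2}2(k-1)$
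 & $\frac{\sigma^2}2\big[\frac{k-1}m+(1-\frac1m)(1-\|p\|_2^2)\big]$
 & $\frac{\sigma^2}2(1-\|p\|_2^2)$\\
\bottomrule
\end{tabular}
\end{table}

\section{PROBLEM SETUP}

There are $k\ge2$ arms with unknown means $r\in\R^k$, and the target is
$p=\softmax(r)$. No bound on $r$ is assumed. A realization of the environment
is a table $X=(X_{t,i})_{t\ge1,\,i\in[k]}$ with independent entries
$X_{t,i}=r_i+\xi_{t,i}$. The noise $\xi_{t,i}$ is centered, its law depends
only on $i$, and its variance is $\sigma_i^2$. The class $\SG$ consists of the
environments with $\E e^{\theta\xi_{t,i}}\le e^{\theta^2\sigma^2/2}$ for all
$\theta$ and $i$. The agent does not know the noise laws.

A policy has a random seed that is independent of $X$. In round $t$ it chooses
an arm $a_t$ from its seed and history, and observes $x_t=X_{t,a_t}$. We write
$\hat\pi_t$ for the law of $a_t$ given the history, and
\[
n_{t,i}=\sum_{s\le t}\one\{a_s=i\},\qquad
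S_{t,i}=\sum_{s\le t}\one\{a_s=i\}\,\xi_{s,i}.
\]
Given the history, the seed is still independent of the table. Hence
\[
\mu_t:=\E[\hat\pi_t\mid X]=\Prob(a_t=\cdot\mid X),
\]
and $\mu_t$ is a function of the first $t-1$ rows.

The distance $d(q,p)$ is the total variation $\frac12\|q-p\|_1$, the reverse KL
divergence $D_{\mathrm{KL}}(q\|p)$, or the forward KL divergence
$D_{\mathrm{KL}}(p\|q)$. Every statement that we prove about ``KL'' holds in
both directions.

\section{BETWEEN REGRET AND ENVIRONMENT REGRET}\label{sec:regret}

Run the policy $m$ times on the same table, with independent seeds. For a
quantity $Y$ defined on one run, let $\bar Y$ be its average over the runs. For
$m=\infty$, let $\bar Y=\E[Y\mid X]$ and $1/m=0$. With $\bar\pi_t$ denoting the
average of $\hat\pi_t$, the simple and cumulative \emph{$m$-run regrets} are
\[
\SPR^{(m)}_t=d(\bar\pi_t,p),\qquad
\CPR^{(m)}_T=\sum_{t=k+1}^T d(\bar\pi_t,p).
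\]
The cases $m=1$ and $m=\infty$ are the policy-level regret and the environment
policy-level regret of \citet{pedramfar2025}. We omit the first $k$ rounds from
the sum, as they do for forward KL. For reverse KL, pulling each arm once in
these rounds would add $\sum_i\log(1/p_i)$.

The following identity is the source of the gain from averaging. Two runs share
the noise of an entry only if both of them read it.

\begin{lemma}\label{lem:overlap}
For every policy, $\bar S_{t,1},\dots,\bar S_{t,k}$ are centered and
uncorrelated, and
\[
\E\bar S_{t,i}^2=\sigma_i^2\sum_{s\le t}
\E\Big[\tfrac1m\,\mu_{s,i}+\big(1-\tfrac1m\big)\mu_{s,i}^2\Big].
\]
\end{lemma}

\begin{proof}
We have $\bar S_{t,i}=\sum_{s\le t}F_{s,i}\xi_{s,i}$, where $F_{s,i}$ is the
average of $\one\{a_s=i\}$. It is determined by the seeds and the rows before
$s$, so the terms $F_{s,i}\xi_{s,i}$ are centered and orthogonal over all pairs
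$(s,i)$. Given $X$, the variable $F_{s,i}$ has mean $\mu_{s,i}$ and variance
$\mu_{s,i}(1-\mu_{s,i})/m$.
\end{proof}

This leads to the constants
\[
\Gamma_{m,i}=\sigma_i^2(1-p_i)\Big[\tfrac1m+\big(1-\tfrac1m\big)p_i\Big],
\qquad \Gamma_m=\sum_{i=1}^k\Gamma_{m,i}.
\]
When all variances equal $\sigma^2$, we have $\Gamma_1=\sigma^2(k-1)$ and
$\Gamma_\infty=\sigma^2(1-\|p\|_2^2)\le\Gamma_1/k$.

\section{LOWER BOUNDS}

In this section the noise is $N(0,\sigma^2)$, and the policy may depend on
$\sigma$, $m$ and the horizon. The first bound uses the same prior in every
round, so it can be summed over any range of rounds.

\begin{theorem}\label{thm:lower}
Let $r\sim N(0,I_k)$. There is a universal $c>0$ such that, for every policy,
every $1\le m\le\infty$ and every $t\ge1$,
\[
\E\,\SPR_t^{(m),\mathrm{TV}}\ge
c\min\Big\{1,\ \sigma\sqrt{\tfrac{1+k/m}{t}}\Big\},
\qquad
\E\,\SPR_t^{(m),\mathrm{KL}}\ge
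c\min\Big\{1,\ \tfrac{\sigma^2(1+k/m)}{t}\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:lower}. The second bound identifies the
leading constant. Its prior may be concentrated in an arbitrarily small
neighborhood of any reward vector.

\begin{theorem}\label{thm:sharp}
Let $\lambda$ be a continuously differentiable, compactly supported density on
$\R^k$ with finite Fisher information. There is $C=C(k,\sigma,\lambda)$ such
that, for every policy, every $1\le m\le\infty$ and every $T>k$,
\[
\int\E_r\,\CPR_T^{(m),\mathrm{KL}}\,\lambda(r)\,dr\ \ge\
\frac{\log T}2\int\Gamma_m(r)\,\lambda(r)\,dr-C\sqrt{\log T}.
\]
\end{theorem}

The proof is in Appendix~\ref{apx:sharp}. For $m=\infty$, both proofs use only
that $\mu_t$ is a distribution determined by the first $t-1$ rows. These two
bounds therefore also apply to an agent with full information.

\begin{remark}
For $1<m<\infty$, Theorem~\ref{thm:sharp} is stronger than a count of the
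entries observed. If the runs sample from $p$, they jointly read a fraction
$1-(1-p_i)^m$ of column $i$. The constant $\Gamma_m$ corresponds to the
strictly smaller fraction $mp_i/(1+(m-1)p_i)$. The difference arises because a
run cannot know which of its observations were also used by other runs.
\end{remark}

\section{THE GREEDY ALGORITHM}

For $\gamma\in\R$, consider the policy that pulls each arm once in a fixed
order and then samples from
\begin{equation}\label{eq:gas}
\hat\pi_{t+1}=\softmax\Big(\big(\hat r_{t,i}+\gamma/\sqrt{n_{t,i}}\big)_{i\in[k]}\Big),
\end{equation}
where $\hat r_{t,i}$ is the sample mean of arm $i$. The case $\gamma=0$ is the
Greedy Active Sampling (GAS) algorithm of \citet{pedramfar2025}. Positive and
negative values of $\gamma$ give optimistic and pessimistic variants, which
their Theorem~6 covers with the same rates as GAS.

\begin{theorem}\label{thm:greedy}
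There is a constant $C$, depending only on $\sigma$ and $\gamma$, such that for
every environment in $\SG$, every $1\le m\le\infty$ and every $T>k$, the policy
\eqref{eq:gas} satisfies
\[
\Big|\,\E\,\CPR_T^{(m),\mathrm{KL}}
-\frac12\sum_{i=1}^k\Gamma_{m,i}\log\big(1+(T-k)p_i\big)
-\frac{\gamma^2}2B_T\Big|\le Ck,
\]
where $B_T=\sum_{\tau=0}^{T-k-1}\Var_{i\sim p}\big((1+\tau p_i)^{-1/2}\big)$.
\end{theorem}

The proof is in Appendix~\ref{apx:greedy}. Thus GAS attains the constant in
Theorem~\ref{thm:sharp} for all $m$ simultaneously. Its cumulative environment
regret is at most
\[
\tfrac{\sigma^2}2\log T+Ck
\]
for every target, however small its probabilities are.

The cost of a bonus does not depend on $m$. For a fixed target,
\[
B_T=\Big(k-\big(\textstyle\sum_i\sqrt{p_i}\big)^2\Big)\log T+O(1).
\]
If one arm has mass $1/2$ and the others share the rest equally, the
coefficient is $k/2-\sqrt{k-1}$. So a fixed $\gamma\neq0$ brings the factor $k$
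back into the leading term of environment regret.

The additive term $Ck$ is not confined to the early rounds. Arm $i$ incurs its
share around time $1/p_i$, and the environment can make these times coincide.

\begin{proposition}\label{prop:greedy}
There are universal $c,C>0$ such that for every $k\ge2$ and $t\ge Ck$, there is
an environment with unit Gaussian noise on which GAS has
$\E\,\SPR_t^{(m),\mathrm{KL}}\ge ck/t$ for all $1\le m\le\infty$.
\end{proposition}

This is also proved in Appendix~\ref{apx:greedy}.

\section{AN OPTIMAL ALGORITHM}

To match Theorem~\ref{thm:lower} in every round, we need a weight for each arm
whose average over seeds is accurate even when a single run has seen that arm
only a few times. Suppose that $L$ actions are drawn independently from a
distribution $g$, and that $b_i$ is a rough estimate of $r_i$. Treating $g$ and
$b_i$ as fixed, independence of the actions gives
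\begin{equation}\label{eq:idea}
\E\bigg[e^{b_i}\prod_{t:\,a_t=i}\Big(1+\frac{x_t-b_i}{Lg_i}\Big)\,\bigg|\,X\bigg]
=e^{b_i}\prod_{t=1}^L\Big(1+\frac{X_{t,i}-b_i}{L}\Big).
\end{equation}
The right side does not involve $g$, and it is close to the exponential of the
mean of the entire column. The product on the left therefore averages to a
full-information weight.

Algorithm~\ref{alg:pws} uses this product in epochs of doubling length, with
two changes. The factors are kept positive by the function
$\clip(u)=\max\{-\frac12,\min\{u,\frac12\}\}$. Also, an arm keeps its first
weight until it is heavy enough to be sampled regularly. The decision to update
an arm is based only on the pilot estimates $b_i$, since a decision based on
the weight itself would bias that weight.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Product-Weight Sampling}\label{alg:pws}
\KwIn{number of arms $k$, warm-up size $M$}
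Pull each arm $M$ times in a fixed order, and let $b_i$ be the sample mean of arm $i$\;
$\tilde p\gets\softmax(b)$, and $g_i\gets\tilde p_i/2+1/(2k)$ for all $i$\;
\For{epoch $j=0,1,2,\dots$}{
  Play $L_j=2^{j+1}kM$ actions drawn independently from $g$\;
  \For{each arm $i$ such that $j=0$ or $L_j\tilde p_i\ge 8M$}{
    $K_i\gets\max\{L_jg_i,\,M\}$\;
    $w_i\gets e^{b_i}\prod_{t\text{ in epoch }j:\ a_t=i}
       \big(1+\clip((x_t-b_i)/K_i)\big)$\;
  }
  $g\gets w/\sum_iw_i$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
There are universal constants $C_0,C$ with the following property. Let
$M=\lceil C_0(1+\sigma^2)\log k\rceil$. For every environment in $\SG$, every
$1\le m\le\infty$ and every $t>3kM$, Algorithm~\ref{alg:pws} satisfies
\[
\E\,\SPR_t^{(m),\mathrm{KL}}\le\frac{C\sigma^2(1+k/m)}{t},
\qquad
\E\,\SPR_t^{(m),\mathrm{TV}}\le C\sigma\sqrt{\frac{1+k/m}{t}}.
\]
\end{theorem}

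The proof is in Appendix~\ref{apx:main}. By Theorem~\ref{thm:lower}, these
bounds are minimax optimal up to universal constants, and so are their sums
over any range of rounds after $3kM$. The algorithm knows neither $m$ nor the
horizon, and it has no forced exploration after round $3kM$.

For total variation we can also include the warm-up. The cumulative environment
regret over all $T$ rounds is at most $3kM+2C\sigma\sqrt T$. By convexity, the
seed average of the empirical distribution of actions is then within expected
total variation $3kM/T+2C\sigma/\sqrt T$ of the target. This bounds the
environment action-level regret as well.

\section{THE WARM-UP AND THE BANDIT LIMIT}

Averaging cannot help before a single run has had time to find the heavy arms.

\begin{proposition}\label{prop:warm}
Let $k\ge8$ and $t\le\max\{k/4,\ k\sigma^2/(16\log^2k)\}$. For every policy and
every $m$, some environment in $\SG$ has $\E\,\SPR_t^{(m),\mathrm{TV}}\ge1/4$.
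\end{proposition}

\begin{proof}
Under $\Prob_0$ let all means be zero. Under $\Prob_i$ raise arm $i$ to
$\log(k-1)$, which gives it target mass $1/2$. Since
$\E_i\bar\pi_{t,i}=\Prob_i(a_t=i)$, it suffices to show that
$\frac1k\sum_i\Prob_i(a_t=i)\le1/4$. Without noise, $\Prob_i$ and $\Prob_0$
agree until arm $i$ is pulled, so this average is at most $t/k$. With
$N(0,\sigma^2)$ noise, the KL divergence from the law of the history under
$\Prob_0$ to its law under $\Prob_i$ is at most
$\E_0[n_{t,i}]\log^2k/(2\sigma^2)$. By Pinsker's and Jensen's inequalities, the
average is then at most $1/k+(\log k)\sqrt{t/k}/(2\sigma)$.
\end{proof}

The warm-up in Theorem~\ref{thm:main} is therefore optimal up to a factor
$O(\log^3k)$. We have not determined the exact power of the logarithm.

Sampling at inverse temperature $\beta$ with unit noise is the case
$\sigma=\beta$. For $t\gtrsim k\log k$, the minimax environment KL regret is
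thus of order $\beta^2/t$ as long as $\beta\lesssim\sqrt{t/(k\log k)}$, while
the policy-level regret is of order $k\beta^2/t$. Environment regret is bounded
away from zero once $\beta\ge4\sqrt{t/k}\,\log k$. In the bandit limit the
regret is linear in $\hat\pi_t$, and averaging over seeds leaves its
expectation unchanged. The gain of a factor $k$ is thus a feature of sampling
that optimization does not share.

\appendix

\section{RELATED WORKS}\label{apx:related}

\subsection{Sampling and KL-regularized bandits}

The model, environment regret and GAS are due to \citet{pedramfar2025}.
Logarithmic regret for KL-regularized objectives has been obtained by optimism
\citep{zhao2025,ji2026} and by greedy sampling \citep{wu2025,wang2026}, and
\citet{pedramfar2026} study optimism and posterior sampling for tilted targets.
Several of these works allow contexts or function approximation, which we do
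not consider. We know of no earlier separation between environment regret and
the regret of one run. GAS is also a plug-in response-adaptive design, and the
linearization of one run of such a design on a fixed instance is classical
\citep{hu2004}. Our main contribution is the case $m>1$, with error terms that
are uniform over targets.

\subsection{Averaging independent runs}

Bias is the known obstacle to averaging estimators computed on separate data
\citep{zhang2013}, and averaging over random subsamples of one data set is a
form of bagging \citep{buhlmann2002}. Here each run selects its subsample
adaptively, and the distribution that collects the data is the same one that is
being evaluated. Computing a conditional variance from two copies in a common
environment, as in Lemma~\ref{lem:overlap}, is standard for random walks in
random environments \citep{bolthausen2002}. The ratio $k/m$ also appears when a
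single learner may observe $m$ experts per round \citep{seldin2014}. That
learner pools its observations, whereas our runs cannot. The integration by
parts in Theorem~\ref{thm:sharp} is the one behind the van Trees inequality
\citep{gill1995}.

\subsection{Unbiased weights}

The product in \eqref{eq:idea} is a binomial version of the Poisson estimator
\citep{wagner1987,beskos2006}, and an importance-weighted version of the Prod
update \citep{cesa2007}. Pseudo-marginal methods \citep{andrieu2009} and
Bernoulli races \citep{dughmi2017} use noisy evaluations to obtain the correct
law after averaging over both the seed and the noise. Environment regret holds
the noise fixed, and by Theorem~\ref{thm:lower} it cannot be zero on all
environments.

\section{USEFUL LEMMAS}

For a random variable $Y$, we write $\|Y\|_q$ for its $L^q$ norm. For
deterministic $z$, the notation $Y=O_*(z)$ means that $\|Y\|_q\le C_qz$ for
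every $q\ge1$. Each proof states what the constants may depend on. Such bounds
multiply by H\"older's inequality and add by Minkowski's inequality. They are
preserved by conditional expectation and by $Y\mapsto\bar Y$. If $W_i>0$ and
$W_i^{\pm1}=O_*(1)$, then convexity of $x\mapsto1/x$ gives
$(\sum_ip_iW_i)^{\pm1}=O_*(1)$ and $\bar W_i^{\pm1}=O_*(1)$.

We use two standard inequalities. For martingale differences $\Delta_s$ and
$q\ge2$, the Burkholder--Rosenthal inequality \citep{burkholder1973} gives
\begin{equation}\label{eq:BR}
\Big\|\sum_s\Delta_s\Big\|_q
\le C_q\Big\|\sum_s\E[\Delta_s^2\mid\text{past}]\Big\|_{q/2}^{1/2}
+C_q\Big(\sum_s\E|\Delta_s|^q\Big)^{1/q}
\le2C_q\Big(\sum_s\|\Delta_s\|_q^2\Big)^{1/2}.
\end{equation}
If independent variables $\zeta_s$ satisfy
$\sum_s\E|\zeta_s|^q\le q!\,vh^{q-2}/2$ for all integers $q\ge2$, then
Bernstein's inequality \citep[Section~2.8]{boucheron2013} gives
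\begin{equation}\label{eq:bern}
\Prob\Big(\Big|\sum_s(\zeta_s-\E\zeta_s)\Big|\ge x\Big)
\le2\exp\Big(-\frac{x^2}{2(v+hx)}\Big).
\end{equation}

\begin{lemma}\label{lem:psi}
Let $\pi$ be a distribution and $\delta_i=\pi_i/p_i-1$. Each KL divergence has
the form $d(\pi,p)=\sum_ip_i\psi(\delta_i)$, where $\psi$ has the following
properties, with $Q=\max\{1,(1+\delta)^{-1}\}$.
\begin{enumerate}
\item[(i)] $\delta^2/(2+2|\delta|)\le\psi(\delta)\le Q\delta^2$.
\item[(ii)] $|\psi(\delta)-\delta^2/2|\le Q^3|\delta|^3$.
\item[(iii)] $\psi(\delta)\ge\delta f-f^2/2-|f|^3$ whenever $|f|\le1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $\psi(\delta)=(1+\delta)\log(1+\delta)-\delta$ or
$\psi(\delta)=\delta-\log(1+\delta)$. The lower bound in (i) follows by
integrating $|\psi'(x)|\ge|x|/(1+|x|)$, and the upper bound follows from
$\delta/(1+\delta)\le\log(1+\delta)\le\delta$. Part (ii) is Taylor's theorem.
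The convex conjugate of $\psi$ is $e^f-1-f$ or $-f-\log(1-f)$. Both are at most
$f^2/2+|f|^3$ for $|f|\le1/2$, which gives (iii).
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:lower}}\label{apx:lower}

For $m<\infty$, let $\mathcal D$ consist of the seeds and all entries read by
the runs before round $t$. For $m=\infty$, let it be the first $t-1$ rows. Then
$\bar\pi_t$ is a function of $\mathcal D$. Let $N_i$ be the number of distinct
entries of column $i$ in $\mathcal D$, so that $\sum_iN_i\le t\min\{m,k\}$. The
entries to be read are chosen from the seeds and earlier observations. Hence,
given $\mathcal D$, the $r_i$ are independent Gaussians with variances
$s_i^2=(1+N_i/\sigma^2)^{-1}\le1$.

Condition also on $(r_l)_{l\ne i}$, and write $\E'$ for the resulting
expectation. Then $p_i=\phi(v+s_i\zeta)$, where $\phi$ is the logistic
function, $v$ is fixed and $\zeta$ is standard normal. Put
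$y_i=p_i(1-p_i)=\phi'(v+s_i\zeta)$. By the symmetry of $\zeta$ and the bound
$|(\log\phi')'|\le1$,
\[
\E'|p_i-\bar\pi_{t,i}|
\ge\tfrac12\E'|\phi(v+s_i\zeta)-\phi(v-s_i\zeta)|
\ge s_i\phi'(v)\,\E\big[|\zeta|e^{-|\zeta|}\big]
\ge c\,s_i\,\E'y_i .
\]
So the expected total variation is at least a constant times $\E\sum_is_iy_i$.

For any $l\ne i$ we have $1/y_i=1/p_i+1/(1-p_i)\le1/p_i+1/p_l$, and
$\E[1/p_i]=1+(k-1)e$. Thus $\E\sum_i1/y_i\le2ek^2$. H\"older's inequality gives
\[
k\le\Big(\E\sum_is_iy_i\Big)^{2/5}\Big(\E\sum_is_i^{-2}\Big)^{1/5}
\Big(\E\sum_iy_i^{-1}\Big)^{2/5},
\]
and therefore
\[
\E\sum_is_iy_i\ge\frac1{2e}\Big(1+\frac{t\min\{m,k\}}{k\sigma^2}\Big)^{-1/2}.
\]
Since $k/\min\{m,k\}\ge(1+k/m)/2$, this proves the bound for total variation.
The KL bound follows from Pinsker's and Jensen's inequalities. \qed

\section{PROOF OF THEOREM~\ref{thm:sharp}}\label{apx:sharp}

Constants may depend on $k,\sigma,\lambda$. The symbol $\E$ includes the
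average over $r\sim\lambda$, while $\E_r$ does not. All $p_i$ are bounded away
from zero on the support of $\lambda$. Put
\[
\rho_t=\E\,\SPR_t^{(m),\mathrm{KL}},\qquad
R=\sum_{t=k+1}^T\rho_t,\qquad A=\E\,\Gamma_m .
\]
We may assume $R<\infty$. By Jensen's and Pinsker's inequalities,
\begin{equation}\label{eq:close}
\E\sum_i(\mu_{t,i}-p_i)^2\le2\rho_t,\qquad
\sum_{s\le T}\E\sum_i(\mu_{s,i}-p_i)^2\le2(R+k).
\end{equation}

Fix $k\le t<T$ and define
\[
f_i=\frac1t\Big(\frac{\bar S_{t,i}}{p_i}-\sum_l\bar S_{t,l}\Big).
\]
By \eqref{eq:BR}, $\E|f_i|^3\le Ct^{-3/2}$. Apply Lemma~\ref{lem:psi}(iii) to
$\clip(f_i)$, and use $|f-\clip(f)|\le4|f|^3$, to get
\begin{equation}\label{eq:dual}
\rho_{t+1}\ge\E\sum_i(\bar\pi_{t+1,i}-p_i)f_i
-\frac12\E\sum_ip_if_i^2-Ct^{-3/2}.
\end{equation}

\paragraph{The quadratic term.}
By Lemma~\ref{lem:overlap}, \eqref{eq:close} and the Cauchy--Schwarz
inequality,
\[
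\E\sum_ip_if_i^2
=\frac1{t^2}\E\sum_i\Big(\frac1{p_i}-1\Big)\bar S_{t,i}^2
\le\frac At+C\sqrt{R+k}\;t^{-3/2}.
\]

\paragraph{The linear term.}
Since $\sum_i(\bar\pi_{t+1,i}-p_i)=0$, the first term of \eqref{eq:dual} equals
$t^{-1}\E\sum_i(\bar\pi_{t+1,i}-p_i)\bar S_{t,i}/p_i$. The runs are independent
given $X$, and $\E_rS_{t,i}=0$, so
\begin{equation}\label{eq:cross}
\E_r\big[(\bar\pi_{t+1,i}-p_i)\bar S_{t,i}\big]
=\frac1m\E_r[\hat\pi_{t+1,i}S_{t,i}]
+\Big(1-\frac1m\Big)\E_r\Big[(\mu_{t+1,i}-p_i)\sum_{s\le t}\mu_{s,i}\xi_{s,i}\Big].
\end{equation}
Let $h_i(r)=\E_r\hat\pi_{t+1,i}=\E_r\mu_{t+1,i}$, which is a smooth function of
$r$. Differentiating the likelihood of the history of one run, and then the
likelihood of the first $t$ rows, gives two expressions for its derivative:
\[
\sigma^2\partial_ih_i=\E_r[\hat\pi_{t+1,i}S_{t,i}]
=\E_r\Big[(\mu_{t+1,i}-p_i)\sum_{s\le t}\xi_{s,i}\Big].
\]
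Replace $\mu_{s,i}$ by $p_i$ in the last sum of \eqref{eq:cross}. The terms
$(\mu_{s,i}-p_i)\xi_{s,i}$ are orthogonal, so by \eqref{eq:close} this changes
the average of \eqref{eq:cross} over $r$, with any bounded weight, by at most
$C\sqrt{\rho_{t+1}(R+k)}$. With $c_i(r)=1/(mp_i)+1-1/m$, the linear term is
therefore at least
\[
\frac{\sigma^2}t\sum_i\int c_i\,(\partial_ih_i)\,\lambda\,dr
-\frac{C\sqrt{\rho_{t+1}(R+k)}}t .
\]
Integration by parts, the finite Fisher information of $\lambda$, and
\eqref{eq:close} give
\[
\Big|\int c_i\,\partial_i(h_i-p_i)\,\lambda\,dr\Big|
=\Big|\int(h_i-p_i)\,\partial_i(c_i\lambda)\,dr\Big|\le C\sqrt{\rho_{t+1}}.
\]
Moreover, $\sigma^2\sum_ic_i\partial_ip_i=\sigma^2\sum_ic_ip_i(1-p_i)=\Gamma_m$.

\paragraph{Conclusion.}
Substituting into \eqref{eq:dual},
\[
\rho_{t+1}\ge\frac A{2t}-C\sqrt{R+k}\Big(t^{-3/2}+\frac{\sqrt{\rho_{t+1}}}t\Big).
\]
Considering separately the cases $\rho_{t+1}\le A/t$ and $\rho_{t+1}>A/t$, we
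obtain $\rho_{t+1}\ge A/(2t)-C\sqrt{R+k}\,t^{-3/2}$. Summing over $t$ gives
$R\ge\frac A2\log(T/k)-C\sqrt{R+k}$, which implies the theorem. \qed

\section{PROOFS OF THEOREM~\ref{thm:greedy} AND PROPOSITION~\ref{prop:greedy}}
\label{apx:greedy}

Constants depend only on $\sigma$ and $\gamma$. Fix $t=k+\tau$ with $\tau\ge0$,
and omit the time index. Put
\[
e_i=\frac{S_i}{n_i}+\frac\gamma{\sqrt{n_i}},\qquad
Z=\sum_lp_le^{e_l},\qquad
\delta_i=\frac{\hat\pi_{t+1,i}}{p_i}-1=\frac{e^{e_i}}Z-1 .
\]
We measure errors on the deterministic scales
\[
N_i=1+\tau p_i,\qquad\kappa=\sum_l\frac{p_l}{N_l},\qquad
\eta_i=\Big(\frac1{N_i}+\kappa\Big)^{1/2}\le\sqrt2 .
\]
Since $(\tau+1)\eta_i(\tau)^2$ is nondecreasing in $\tau$,
\begin{equation}\label{eq:sumeta}
\sum_{s=0}^{\tau-1}\eta_i(s)\le3\tau\,\eta_i(\tau).
\end{equation}

\begin{lemma}\label{lem:lin}
Let $\ell_i=S_i/N_i+\gamma/\sqrt{N_i}$ and $\Lambda_i=\ell_i-\sum_lp_l\ell_l$.
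Then
\[
(1+\delta_i)^{\pm1}=O_*(1),\qquad\delta_i=O_*(\eta_i),\qquad
\delta_i=\Lambda_i+O_*(\eta_i^2).
\]
\end{lemma}

\begin{proof}
Let $\Xi_i$ be the supremum of $|e_i|$ over all times $t\ge k$. A Chernoff
bound at each pull of arm $i$ gives
$\Prob(\Xi_i>|\gamma|+y)\le2\sum_{n\ge1}e^{-ny^2/(2\sigma^2)}$, so
$e^{\Xi_i}=O_*(1)$. Hence $G_i=e^{\Xi_i}\sum_lp_le^{\Xi_l}$ is $O_*(1)$, and
$Z^{\pm1}=O_*(1)$. For all $s>k$ we have
$G_i^{-1}\le\hat\pi_{s,i}/p_i\le G_i$, which proves the first claim.

Let $A_i=\sum_{k<s\le t}\hat\pi_{s,i}$, so that
$\tau p_i/G_i\le A_i\le\tau p_iG_i$. The process
$\exp((1-e^{-1})A_i-n_i)$ is a supermartingale in $t$, so
$\E e^{A_i/2-n_i}\le1$. As $n_i\ge1$, this gives
$\Prob(A_i\ge yn_i)\le e^{1-y/2}$ for $y\ge2$. Consequently
\[
N_i/n_i\le1+G_iA_i/n_i=O_*(1).
\]
The increments of the martingales $S_i$ and $n_i-1-A_i$ have conditional $q$th
absolute moments at most $C_q\hat\pi_{s,i}$. By \eqref{eq:BR}, both martingales
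are $O_*(\sqrt{N_i})$. It follows that
\begin{equation}\label{eq:crude}
e_i=O_*(N_i^{-1/2}),\qquad
Z-1=O_*\Big(\sum_lp_lN_l^{-1/2}\Big)=O_*(\sqrt\kappa),
\end{equation}
and so $\delta_i=(e^{e_i}-Z)/Z=O_*(\eta_i)$.

Applying this bound at earlier times and using \eqref{eq:sumeta}, we get
$A_i-\tau p_i=O_*(\tau p_i\eta_i)$. Thus $n_i-N_i=O_*(N_i\eta_i)$, and
\[
e_i-\ell_i=O_*(N_i^{-1/2}\eta_i)=O_*(\eta_i^2).
\]
Finally, $e^{e_l}=1+e_l+O_*(1/N_l)$ and $1/Z=1+O_*(\sqrt\kappa)$ give
$\delta_i=e_i-\sum_lp_le_l+O_*(\eta_i^2)$. Since
$\sum_lp_l\eta_l^2=2\kappa\le2\eta_i^2$, we may replace each $e_l$ by $\ell_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
The three bounds of Lemma~\ref{lem:lin} also hold for $\bar\delta_i$ and
$\bar\Lambda_i$, uniformly in $m$. By Lemma~\ref{lem:psi}(ii),
\[
\E\,\SPR_{t+1}^{(m),\mathrm{KL}}
=\frac12\E\sum_ip_i\bar\Lambda_i^2+O\Big(\sum_ip_i\eta_i^3\Big).
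\]
The $\bar S_i$ are centered and uncorrelated, so
\[
\E\sum_ip_i\bar\Lambda_i^2
=\sum_ip_i(1-p_i)\frac{\E\bar S_i^2}{N_i^2}
+\gamma^2\Var_{i\sim p}\big(N_i^{-1/2}\big).
\]
In Lemma~\ref{lem:overlap}, the first $k$ rounds contribute $\sigma_i^2$, and
afterwards $\mu_{k+s+1,i}=p_i(1+O_*(\eta_i(s)))$. Using \eqref{eq:sumeta} and
$N_i\eta_i\ge1$, we obtain
\[
(1-p_i)\,\E\bar S_i^2=\Gamma_{m,i}N_i+O(N_i\eta_i).
\]
By Jensen's inequality, $\sum_ip_i\eta_i^3\le C\sum_ip_iN_i^{-3/2}$. Hence
\[
\E\,\SPR_{t+1}^{(m),\mathrm{KL}}
=\frac12\sum_i\frac{\Gamma_{m,i}\,p_i}{1+\tau p_i}
+\frac{\gamma^2}2\Var_{i\sim p}\big(N_i^{-1/2}\big)
+O\Big(\sum_i\frac{p_i}{(1+\tau p_i)^{3/2}}\Big).
\]
Now sum over $0\le\tau<T-k$. The sum of $p_i/(1+\tau p_i)$ is within $p_i$ of
$\log(1+(T-k)p_i)$, and the sum of $p_i(1+\tau p_i)^{-3/2}$ is at most $3$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:greedy}]
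Consider round $k+\tau+1$ with $\tau\ge k$. Take $p_i=\varepsilon/\tau$ for
$i\ge2$, where $\varepsilon\le1/2$, so that $p_1\ge1-\varepsilon$. By
\eqref{eq:crude}, $Z-1=O_*(\varepsilon+\tau^{-1/2})$. For $i\ge2$ we have
$\Prob(n_i>1)\le\E A_i\le C\varepsilon$. Let $\zeta_i$ be the noise in the
first pull of arm $i$. On the event $n_i=1$ we have $1+\delta_i=e^{\zeta_i}/Z$,
so
\[
\E\big|\delta_i-(e^{\zeta_i}-1)\big|\le C(\sqrt\varepsilon+\tau^{-1/2}).
\]
All runs share $\zeta_i$, so the same bound holds for $\bar\delta_i$. If
$\varepsilon$ is a small constant and $\tau$ exceeds a large constant, then
$\E|\bar\delta_i|\ge c$. Lemma~\ref{lem:psi}(i) and Jensen's inequality give
$\E\psi(\bar\delta_i)\ge c'$. The regret is therefore at least
$c'\varepsilon(k-1)/\tau$.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:main}}\label{apx:main}

All constants are universal. We take $C_0$ sufficiently large; in particular
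$\sigma^2/M\le1/16$. The pilot error $D_i=r_i-b_i$ is
$(\sigma/\sqrt M)$-subgaussian. Hence $D_i=O_*(\sigma/\sqrt M)$, each
exponential moment of $|D_i|$ is bounded by a constant, and
$(\tilde p_i/p_i)^{\pm1}=O_*(1)$.

We first study one epoch. Let $L'$ be its length and $g$ its sampling
distribution, and put $K_i=\max\{L'g_i,M\}$. Let $\G$ be generated by the rows
and actions before the epoch, and write $\E_\G$ for conditional expectation.
Given $\G$, the rounds of the epoch are i.i.d., and their actions are
independent of the table. Number these rounds $1,\dots,L'$. For every arm,
whether or not it is updated, define
\[
y_{t,i}=X_{t,i}-b_i=D_i+\xi_{t,i},\qquad u_{t,i}=\clip(y_{t,i}/K_i),\qquad
P_i=\prod_{t}\big(1+\one\{a_t=i\}u_{t,i}\big),
\]
\[
V_i=e^{-D_i}P_i,\qquad
\tilde V_i=\E[V_i\mid\G,X]=e^{-D_i}\prod_t(1+g_iu_{t,i}),\qquad
\epsilon_i=L'g_i\,\E_\G u_{1,i}-D_i .
\]
An update sets $w_i=e^{r_i}V_i$. We write $y,u$ for $y_{1,i},u_{1,i}$. Note
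that $y$ is $\sqrt2\sigma$-subgaussian.

\begin{lemma}[Stability]\label{lem:stable}
The following hold uniformly over epochs and arms.
\begin{enumerate}
\item[(i)] The product $P_i$, each of its partial products, and their
reciprocals are $O_*(1)$.
\item[(ii)] $p_i/g_i=O_*(1)$ and $g_i=O_*(p_i+1/k)$.
\item[(iii)] The event $U_i$ that arm $i$ is updated and $L'g_i<M$ has
probability at most $Ck^{-8}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\clip$ is $1$-Lipschitz, and it satisfies
$|x-\clip(x)|\le2x^2$ and $\clip(x)^2\le|x|/2$. Comparing $u$ with
$\clip(\xi_{1,i}/K_i)$ and with $\clip(D_i/K_i)$ gives, respectively,
\begin{equation}\label{eq:u}
K_i|\E_\G u|\le|D_i|+2\sigma^2/M,\qquad
K_i\,\E_\G u^2\le|D_i|+2\sigma^2/M .
\end{equation}
For every real $q$ we have $(1+u)^q\le1+qu+C_qu^2$. Since $L'g_i\le K_i$, it
follows that $\E_\G P_i^q\le\exp(C_q(1+|D_i|))$, whatever $g$ is. The same
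bound holds for partial products. This proves (i).

In epoch $0$, part (ii) follows from the definition of $g$. The update
condition $L_j\tilde p_i\ge8M$ is monotone in $j$, so each weight used in an
epoch $j\ge1$ was computed in epoch $0$ or in epoch $j-1$. By (i),
$(w_ie^{-r_i})^{\pm1}=O_*(1)$, and so $(g_i/p_i)^{\pm1}=O_*(1)$. This proves
(ii).

For (iii), we first bound the tails of $\log P_i$. The event $|D_i|>1/8$ has
probability at most $2e^{-M/(128\sigma^2)}$. On its complement, \eqref{eq:u}
and $|\log(1+u)-u|\le u^2$ give $|\E_\G\log P_i|\le1/2$. On the same event, the
summands $\zeta_t=\one\{a_t=i\}\log(1+u_{t,i})$ satisfy
\[
\sum_t\E_\G|\zeta_t|^q\le K_i(2/K_i)^q\,\E_\G|y|^q
\le q!\,K_i\big(C(1+\sigma)/K_i\big)^q .
\]
By \eqref{eq:bern} and $K_i\ge M$, for large $C_0$,
\[
\Prob(|\log P_i|>1)\le4e^{-cM/(1+\sigma^2)}\le4k^{-9}.
\]
In epoch $0$ we have $L_0g_i\ge M$, so $U_i$ is empty. Consider an epoch
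$j\ge1$. With probability at least $1-8k^{-8}$, all products from epochs $0$
and $j-1$ lie in $[e^{-1},e]$. In that case
$g_i\ge e^{-2}\tilde p_i\ge\tilde p_i/8$ for all $i$, and every updated arm has
$L_jg_i\ge M$.
\end{proof}

The next lemma shows that the error of a weight is governed by the number of
pulls $K_i$, while the error of its seed average is governed by the number of
rows $L'$.

\begin{lemma}[Accuracy]\label{lem:accurate}
Uniformly over epochs and arms,
\begin{gather*}
\sqrt{K_i}\,(\log V_i-\epsilon_i)=O_*(\sigma),\qquad
\sqrt{L'}\,(\log\tilde V_i-\epsilon_i)=O_*(\sigma),\\
\big\|\sqrt{K_i}\,\epsilon_i\,\one\{i\text{ is updated}\}\big\|_{12}
\le C\sigma/\sqrt k .
\end{gather*}
\end{lemma}

\begin{proof}
We have $\log V_i=-D_i+\sum_t\zeta_t$. Its conditional mean differs from
$\epsilon_i$ by at most
$K_i\E_\G u^2\le(\sigma^2+D_i^2)/\sqrt{MK_i}$. By \eqref{eq:BR} and
$K_i\ge1$, its deviation from that mean has conditional $L^q$ norm at most
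$C_q(\sigma+|D_i|)/\sqrt{K_i}$. Since $\sigma\le\sqrt M$, this proves the first
claim.

For the second, $|g_iu_{t,i}|\le\min\{1/2,\,|y_{t,i}|/L'\}$. Hence, by
\eqref{eq:BR},
\[
|\log\tilde V_i-\epsilon_i|
\le\Big|\sum_tg_i(u_{t,i}-\E_\G u)\Big|+\sum_t\frac{y_{t,i}^2}{L'^2}
=O_*\Big(\frac\sigma{\sqrt{L'}}+\frac{\sigma^2}{L'}\Big),
\]
and $\sigma^2\le L'$.

For the third, write $\epsilon_i=\theta\,\E_\G[K_iu-y]-(1-\theta)D_i$ with
$\theta=L'g_i/K_i\le1$. For an updated arm, $\theta=1$ outside $U_i$, and
$K_i=M$ on $U_i$. Also $|K_iu-y|\le(2/K_i)\,y^2\one\{|y|>M/2\}$. So for an
updated arm,
\[
\sqrt{K_i}\,|\epsilon_i|\le\frac2{\sqrt M}\,\E_\G\big[y^2\one\{|y|>M/2\}\big]
+\sqrt M\,|D_i|\,\one_{U_i}.
\]
The first term has $L^{12}$ norm at most
$C\sigma e^{-cM^2/\sigma^2}\le C\sigma/k$. By Lemma~\ref{lem:stable}(iii), the
second has $L^{12}$ norm at most
$\|\sqrt MD_i\|_{48}\,\Prob(U_i)^{1/16}\le C\sigma/\sqrt k$.
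\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A round $t>3kM$ lies in epoch $j+1$ for some $j\ge0$. Put $L=L_j$, so that
$t\le4L$. Let $I$ be the set of arms updated in epoch $j$. This set is a
function of the pilot rows of the table, and the remaining arms were last
updated in epoch $0$. From now on, the quantities
$V_i,\tilde V_i,K_i,\epsilon_i$ and $v_i:=\E_\G V_i$ refer to epoch $j$ if
$i\in I$ and to epoch $0$ otherwise. Let $L'_i$ be the length of that epoch.
Then
\[
\delta_i:=\frac{\hat\pi_{t,i}}{p_i}-1=\frac{V_i}Z-1,\qquad Z=\sum_lp_lV_l .
\]
By Lemma~\ref{lem:stable}, $V_i^{\pm1}$, $\tilde V_i^{\pm1}$ and $Z^{\pm1}$ are
all $O_*(1)$.

\paragraph{Individual weights.}
If $i\in I$, then $K_i\ge Lg_i$ and $L'_i=L$. If $i\notin I$, then
$K_i\ge M>L\tilde p_i/8$ and $L'_i=2kM>kL\tilde p_i/4$. Therefore
\begin{equation}\label{eq:scales}
\frac1{K_i}=O_*\Big(\frac1{Lp_i}\Big),\qquad
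\frac{\sigma^2}{L'_i}=O_*(s_i^2),\qquad\text{where}\quad
s_i^2=\frac{\sigma^2}L\Big(1+\frac1{kp_i}\Big).
\end{equation}
Note that $\sum_ip_is_i^2=2\sigma^2/L$. We apply Lemma~\ref{lem:accurate}
separately on the events $i\in I$ and $i\notin I$. With \eqref{eq:scales} and
H\"older's inequality, it gives $\|\epsilon_i\|_8\le C\sigma/\sqrt{kLp_i}$.
Using $|x-1|\le(1+x)|\log x|$, it then gives
\begin{equation}\label{eq:weights}
\|V_i-1\|_6\le\frac{C\sigma}{\sqrt{Lp_i}},\qquad
\|\tilde V_i-1\|_6\le Cs_i,\qquad\|v_i-1\|_6\le Cs_i .
\end{equation}
The last bound follows from the second, because $v_i=\E_\G\tilde V_i$ and $I$
is known before either epoch starts.

\paragraph{The normalization.}
Let $J$ be $I$ or its complement, and consider the corresponding epoch, of
length $L'\le L$. Reveal its rounds one at a time. This writes
$\sum_{i\in J}p_i(V_i-v_i)$ as the sum of the martingale differences
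$Y_s-\E[Y_s\mid\text{past}]$, where
\[
Y_s=\sum_{i\in J}p_iH_{s,i}\one\{a_s=i\}u_{s,i},\qquad
H_{s,i}=e^{-D_i}(1+g_i\E_\G u_{1,i})^{L'-s}
\prod_{s'<s}\big(1+\one\{a_{s'}=i\}u_{s',i}\big).
\]
By \eqref{eq:u} and Lemma~\ref{lem:stable}(i), $H_{s,i}=O_*(1)$. By
\eqref{eq:scales}, $\one\{i\in J\}\,p_iu_{s,i}=O_*(\sigma/L)$. At most one term
of $Y_s$ is nonzero, so Lemma~\ref{lem:stable}(ii) gives
\[
\E|Y_s|^q=\sum_i\E\big[g_i\one\{i\in J\}\,|p_iH_{s,i}u_{s,i}|^q\big]
\le C_q\sum_i\Big(p_i+\frac1k\Big)\Big(\frac\sigma L\Big)^q .
\]
By \eqref{eq:BR}, $\sum_{i\in J}p_i(V_i-v_i)=O_*(\sigma/\sqrt L)$. Adding the
two choices of $J$ and using \eqref{eq:weights},
\[
\|Z-1\|_6\le\frac{C\sigma}{\sqrt L}+C\sum_ip_is_i\le\frac{C\sigma}{\sqrt L}.
\]

\paragraph{Averaging over runs.}
Write $\delta_i=(V_i-1)+(V_i/Z)(1-Z)$. The last term has $L^4$ norm at most
$C\sigma/\sqrt L$. Since $I$ is a function of the table,
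$\E[V_i\mid X]=\E[\tilde V_i\mid X]$. Hence \eqref{eq:weights} yields
\[
\|\delta_i\|_4\le\frac{C\sigma}{\sqrt{Lp_i}},\qquad
\big\|\E[\delta_i\mid X]\big\|_4\le Cs_i .
\]
The runs are i.i.d.\ given $X$, so \eqref{eq:BR} gives, for every
$1\le m\le\infty$,
\[
\|\bar\delta_i\|_4^2\le C\Big(s_i^2+\frac{\sigma^2}{mLp_i}\Big).
\]
Finally, $(1+\bar\delta_i)^{-1}=O_*(1)$. By Lemma~\ref{lem:psi}(i) and the
Cauchy--Schwarz inequality,
\[
\E\,\SPR_t^{(m),\mathrm{KL}}\le C\sum_ip_i\|\bar\delta_i\|_4^2
\le\frac{C\sigma^2}L\Big(1+\frac km\Big).
\]
Since $L\ge t/4$, this is the KL bound. The bound for total variation follows
from Pinsker's and Jensen's inequalities.
\end{proof}

\end{document}
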